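# A Sharp Threshold for Ignoring a Marker Observed at the Censoring Time.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ be a counting process with $k$ jumps, such as a monotone marker recorded on $k$ levels, and let $C$ be an independent monitoring time. Van der Laan and Jewell (2003) showed that, at many continuous distributions, estimators which ignore the marker value $N(C)$ are efficient. We determine how far this extends when $k$ may grow with the sample size $n$ and $N$ is observed on a window $[C,C+\delta]$. We assume bounded event time densities, probability $O(1/k)$ for each intermediate level, an expected jump rate $O(k)$ after each jump, and a positive Lipschitz monitoring density.

For $\delta\to0$, and near smooth nondegenerate marginals in the interior of this class, the Kaplan-Meier estimator is locally asymptotically minimax if and only if $k\delta\to0$. The same threshold holds for smooth linear functionals of the distribution of the $j$-th jump under current status sampling, when $j/k$ stays away from 0 and 1. In both cases we find the leading term of the variance reduction for small $k\delta$.

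Under current status sampling, for a distribution function at an interior point, the minimax mean squared error has exact order
$$\frac{\log\left(1+\min\{k,\ \delta^{-1},\ n^{1/3}\kappa^{1/2}\}\right)}{n\kappa^{1/2}},\qquad \kappa=\min(k\delta,1),$$
for all $n$ and $k$ and all $\delta$ below a fixed constant. In particular, if $\delta=n^{-2/3}$ and $k\ge n^{2/3}$, neither the marker nor the window alone improves the order $n^{-2/3}$, but together they reduce it to $(\log n)/n$.

Some key words: Control variate, Current status data, Kaplan-Meier estimator, Marker process, Minimax lower bound.

## 1 Introduction.

An efficiency theorem leaves no room for a better estimator, but one can ask how much more could be observed before it fails. We answer this question for short follow-up in the two data structures of van der Laan and Jewell (2003). We first describe the data structures and earlier work, and then summarize the results.

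### 1.1 Current status data with a short follow-up.

Let $N(t)=\sum_{i=1}^k I(T_i\le t)$, where $T_1<\dots<T_k$ have marginal distributions $F_1,\dots,F_k$. For example, $T_i$ may be the time at which tumor size or viral load reaches its $i$-th level. Let $C$ be independent of $N$. We observe $n$ i.i.d. copies of
$$Y=\big(C,\ (N(s):C\le s\le C+\delta)\big).\tag{1}$$

For $\delta=0$ and fixed $k$, van der Laan and Jewell (2003) proved that the tangent space is saturated when $C$ has a density and the marginals are strictly ordered with positive densities on their supports. Smooth functionals of $F_j$ can then be estimated efficiently from $(C,I(T_j\le C))$ alone. They also propose to approximate a continuous marker by taking $k$ large. A finely recorded marker changes its level within a very short time, so it matters whether their conclusion is stable as $k\to\infty$ and $\delta\to0$ together.

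For one event and one inspection, the pointwise rate is $n^{-1/3}$ (Groeneboom and Wellner, 1992). A continuous mark does not change the information bound for the mean (Groeneboom, Jongbloed and Witte, 2012). With two inspection times whose joint density is positive on the diagonal, the pointwise rate improves to $(n\log n)^{-1/3}$ (Birgé, 1999; Groeneboom and Ketelaars, 2011). Dawson and Müller (2018) use short stretches of a monotone process to estimate conditional quantile trajectories. To our knowledge, the joint effect of $k$ and $\delta$ on the attainable risk has not been determined.

### 1.2 A short follow-up when the final event is right censored.

In the second data structure $T_k$ is the time of death. We observe
$$Y=\big(T_k\wedge C,\ I(T_k\le C),\ \text{and, if } T_k>C,\ (N(s):C\le s\le C+\delta)\big).\tag{2}$$
For $\delta=0$, efficiency of the Kaplan-Meier estimator was proved by van der Laan, Jewell and Peterson (1997) for $k=2$ and by van der Laan and Jewell (2003) for fixed $k$. Gomes, Groeneboom and Wellner (2019) study the maximum likelihood estimator for $k=2$.

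A marker followed *before* censoring is known to improve efficiency (Robins and Rotnitzky, 1992). Mukhin et al. (2026) give an exact expression for this gain, and Du, Kong and Li (2026) describe its dependence on the duration of monitoring. In those designs, marker histories can be linked to observed deaths. In (2), only a fraction $O(\delta)$ of the subjects with a marker reading are seen to die. We show that a fixed fraction of the Kaplan-Meier variance can nevertheless be removed while $\delta\to0$.

### 1.3 Organization and summary of results.

Section 2 treats (1) in a class of laws defined by three boundedness conditions. Theorem 2.1 concerns smooth functionals near regular marginals, with $\delta\to0$. It shows that the reduced data lose nothing if $k\delta\to0$, and that this condition is necessary when $j/k$ stays away from 0 and 1. Theorem 2.2 gives the order of the pointwise minimax risk, and its exact constant in an intermediate range of $k\delta$. For the pointwise problem the threshold is much lower, at $k\delta\asymp n^{-2/3}$. Section 3 proves the analogue of theorem 2.1 for the Kaplan-Meier estimator.

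Two ideas are borrowed. That information on derivatives can improve a nonparametric rate is known in regression; see Hall and Yatchew (2007) and Dai and Chien (2017). The logarithmic perturbation and its matching estimator are modeled on the potential and the flow that bound effective resistance in a planar lattice (Lyons and Peres, 2016, chapter 2).

## 2 Current status data with a short follow-up.

### 2.1 The model and three lemmas.

We place the time origin at the start of monitoring, so events may occur at negative times. The $F_i$ are continuous. Write $S_i=1-F_i$ and $p_i(t)=P(N(t)=i)$. Given $A,B,L>0$, let $\mathcal P_k$ be the class of laws of $N$ which satisfy, on $[0,2]$,
$$\begin{aligned}
&F_i\text{ has a density } f_i\le A, && 1\le i\le k,\\
&p_i\le B/k, && 1\le i\le k-1,\\
&E\{N(t+s)-i\mid T_i=t\}\le Lks, && 1\le i\le k,\quad 0\le t\le t+s\le2.
\end{aligned}\tag{3}$$
The last condition holds if $N$ has intensity at most $Lk$. It also holds if $N$ counts the levels $i/k$ reached by a marker growing at speed at most $L$. No Markov property is assumed.

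Fix a small $c_0>0$. The density $g$ of $C$ belongs to the class $\mathcal G$ of densities on $[0,1]$ that are bounded below by $c_0$ and Lipschitz with constant $1/c_0$. Throughout, $\delta\le1$ and $\kappa=\min(k\delta,1)$. The positive constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n,k,j,\delta$ or the law in the class.

For a statistic $\Psi$, write $\Psi(t)$ for its value when $C=t$. Divide $[0,1]$ into $q=\lceil n^{2/3}\rceil$ equal cells. Let $\mathbb I_n\Psi$ be the mean of the $q$ within-cell sample averages of $\Psi$, an empty cell contributing zero. This average does not use $g$.

**Lemma 2.1** *We have*
$$E\Big\{\mathbb I_n\Psi-\int_0^1E\Psi(t)\,dt\Big\}^2\le\frac{1+Kn^{-1/3}}{n}\int_0^1\frac{E\Psi(t)^2}{g(t)}\,dt.$$

**Proof of lemma 2.1.** Let cell $l$ have probability $P_l$ and count $n_l$. Let $\nu_l$ and $v_l$ be the first two moments of $\Psi$ given that cell. On the cell, $qP_l=g(t)\{1+O(1/q)\}$.

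Given the counts, the variance is at most $q^{-2}\sum_l v_lI(n_l>0)/n_l$. The inequality $1/x\le1/(x+1)+3/\{(x+1)(x+2)\}$ for $x\ge1$ gives
$$E\{I(n_l>0)/n_l\}\le(nP_l)^{-1}\{1+3/(nP_l)\}.$$
This yields the stated bound for the expected conditional variance.

Put $v=\int E\Psi^2$. Then $q^{-1}\sum\nu_l-\int E\Psi=O(\sqrt v/q)$. Empty cells add a conditional bias with mean square at most $q^{-1}\sum v_lP(n_l=0)\lesssim ve^{-cn^{1/3}}$. The mean squared conditional bias is therefore $O(vn^{-4/3})$. $\square$

Our estimators use the following control variate. Let $\delta>0$, and let $\theta(t,i)$ be Lipschitz in $t$ and zero for $t\notin[\delta,1]$. Put $b_i(t)=\theta(t,i)-\theta(t,i-1)$ and
$$D(t)=\frac{\theta(t+\delta,N(t+\delta))-\theta(t,N(t))}{\delta}
=\frac1\delta\int_t^{t+\delta}\partial_s\theta(s,N(s))\,ds+J(t),\tag{4}$$
where $J(t)=\delta^{-1}\sum_ib_i(T_i)I(t<T_i\le t+\delta)$. It requires only the two readings $N(C)$ and $N(C+\delta)$.

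**Lemma 2.2** *For every path, $\int_0^1D(t)\,dt=0$. Moreover, $E|J(t)|\le A\sup_s\sum_i|b_i(s)|$ and*
$$\int_0^1\frac{EJ^2}{g}\,dt\le\frac{1+K\delta}{\delta}\sum_i\int_0^1\frac{b_i^2+2\zeta|b_i|b^*}{g}\,dF_i .\tag{5}$$
*Here $b^*(t)=\max_l\sup_{t\le s\le t+\delta}|b_l(s)|$, and $\zeta$ is any upper bound for $E\{N(t+\delta)-i\mid T_i=t\}$, for example $Lk\delta$.*

**Proof of lemma 2.2.** The two terms in the numerator of (4) have the same integral. The bound on $E|J|$ follows from $f_i\le A$. For (5), use
$$J(t)^2\le\delta^{-2}\sum_iI(t<T_i\le t+\delta)\big[b_i(T_i)^2+2|b_i(T_i)|\,b^*(T_i)\{N(T_i+\delta)-i\}\big].$$
Divide by $g(t)$, integrate over $t$ and take expectations. $\square$

For lower bounds we use Markov chains with prescribed marginals. A dot denotes differentiation in a parameter $\epsilon\in[-\epsilon_0,\epsilon_0]$.

**Lemma 2.3** *Let $y_\alpha(t)$ be probabilities on a finite state space, and let $x_{\alpha\alpha'}(t)$ be flows along a given set of transitions. Suppose that they are affine in $\epsilon$, and bounded above and away from zero on $[0,2]$. Suppose also that $y_\alpha$ is absolutely continuous, with derivative equal to the inflow minus the outflow at $\alpha$. Then the chain with initial law $y(0)$ and rates $x_{\alpha\alpha'}/y_\alpha$ has marginals $y(t)$. The Fisher information in its path on $[t,t+\delta]$ is*
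$$\sum_\alpha\frac{\dot y_\alpha(t)^2}{y_\alpha(t)}+\int_t^{t+\delta}\sum_{\alpha\to\alpha'}x_{\alpha\alpha'}\Big(\frac{\dot x_{\alpha\alpha'}}{x_{\alpha\alpha'}}-\frac{\dot y_\alpha}{y_\alpha}\Big)^2ds.\tag{6}$$

**Proof of lemma 2.3.** The balance condition is the forward equation, whose solution is unique. The score is the score of the state at time $t$, plus the integrals of the logarithmic derivatives of the rates against the transition martingales (Andersen et al., 1993, section II.7). These terms are orthogonal, and their variances sum to (6). $\square$

We call the chain with $y_i=p_i$ and $x_{i-1,i}=f_i$ the *birth chain* of $(F_i)$. It satisfies the last line of (3) if $f_i\le Lkp_{i-1}$. In all our chains, the jumps outside $[0,2]$ are given fixed continuous laws conditionally on $N(0)$ and $N(2)$.

We also use the van Trees inequality with a squared cosine prior (Gill and Levit, 1995). Suppose that one observation from such a family has information at most $\mathcal I$, and that the target $\mu$ is affine in $\epsilon$. Then every estimator satisfies
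$$\sup_{|\epsilon|\le\epsilon_0}E(\hat\mu-\mu)^2\ge\frac{\dot\mu^2}{n\mathcal I+\pi^2/\epsilon_0^2}.\tag{7}$$

### 2.2 The efficiency threshold and the pointwise risk.

Efficiency is a local property, so we work near reference marginals. Let $k=k_n$ and $j=j_n$ be arbitrary. A sequence of marginals is called *regular* if, on $[0,2]$, each $f_i$ is Lipschitz with constant $1/c_0$ and
$$\begin{gathered}c_0\le f_i\le A-c_0,\qquad f_i\le(L-c_0)kp_{i-1},\\
p_0,\,p_k\ge c_0,\qquad c_0\le kp_i\le B-c_0\quad(0<i<k).\end{gathered}\tag{8}$$

Fix $g\in\mathcal G$ and a sequence $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$. Let $\mathcal U_n$ consist of the elements of $\mathcal P_k\times\mathcal G$ whose marginals $\tilde F_i$ on $[0,2]$ and monitoring density $\tilde g$ are uniformly within $\eta_n$ of $F_i$ and $g$. For a parameter $\mu$, the local minimax variance is
$$V_n=\inf_{\hat\mu}\ \sup_{\mathcal U_n}\ nE(\hat\mu-\mu)^2.\tag{9}$$

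**Theorem 2.1** *Consider (1), with regular reference marginals and $\delta=\delta_n\to0$, where $\delta=0$ is allowed. Let $\mu=\int_0^1r\tilde F_j\,dt$, where $r$ is fixed and $\gamma=r/g$ has a Lipschitz derivative and is not identically zero. Define*
$$\sigma_n^2=\int_0^1\frac{r^2F_jS_j}{g}\,dt,$$
$$\Gamma_n=\delta\int_0^1g\Big[\{(\gamma F_j)'\}^2\sum_{i\le j}\frac{S_i^2}{f_i}+\{(\gamma S_j)'\}^2\sum_{i>j}\frac{F_i^2}{f_i}\Big]dt.$$
*Then $\Gamma_n\lesssim k\delta$ and*
$$|V_n-(\sigma_n^2-\Gamma_n)|\le K(k\delta)^{3/2}+o(1).\tag{10}$$
*If $j/k$ stays in a compact subset of $(0,1)$, then also $\Gamma_n\asymp k\delta$ and*
$$V_n\le\sigma_n^2-c\kappa+o(1).\tag{11}$$
*In that case $V_n/\sigma_n^2\to1$ if and only if $k\delta\to0$.*

Here $\sigma_n^2$ is the classical current status variance, and the proof attains it using only $(C,I(T_j\le C))$. Taking $\delta=0$ shows that the conclusion of van der Laan and Jewell (2003) holds in this local minimax form however fast $k$ grows.

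The improved estimator is tuned to the reference marginals and density, but remains root-$n$ consistent throughout $\mathcal P_k\times\mathcal G$. We do not determine $V_n$ exactly when $k\delta$ is of order one.

For the pointwise problem, fix $t_0\in(0,1)$ and $g\in\mathcal G$, and let
$$\mathcal R_n=\inf_{\hat F}\sup_{\mathcal P_k}E\{\hat F-F_j(t_0)\}^2 .$$

**Theorem 2.2** *Consider (1).*

*(i) For all $n\ge1$, $1\le j\le k$ and $0\le\delta\le t_0/2$,*
$$\mathcal R_n\asymp\frac{\log\left(1+\min\{k,\ \delta^{-1},\ n^{1/3}\kappa^{1/2}\}\right)}{n\kappa^{1/2}},\tag{12}$$
*where the right side means $n^{-2/3}$ if $\delta=0$.*

*(ii) Suppose that $L>A/B$, $k\to\infty$, $k\delta\to0$ and $n^{2/3}k\delta\to\infty$. If $j/k$ stays in a compact subset of $(0,1)$, then*
$$\mathcal R_n\sim\frac{\sqrt{AB}}{2\pi g(t_0)}\cdot\frac{\log\min\{k,\ n^{1/2}(k\delta)^{3/4}\}}{n\sqrt{k\delta}}.\tag{13}$$
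*If instead $j=1$ or $j=k$, the right side of (13) is doubled.*

*The upper bounds do not require knowledge of $g$. If $\delta\le n^{-1/2}$, they require only $(C,N(C),N(C+\delta))$.*

Let $\mathcal R_n^{\rm red}$ be the same minimax risk for estimators which ignore the other levels. Such estimators see only $C$ and the process $I(T_j\le s)$ on the window.

**Corollary 2.1** *In the setting of theorem 2.2(i),*
$$\mathcal R_n^{\rm red}\asymp\min(n^{-2/3},\ n^{-1}\delta^{-1/2}).$$
*For large $n$, the supremum of $\mathcal R_n^{\rm red}/\mathcal R_n$ over $k,j,\delta$ has order $n^{1/3}/\log n$. This order is attained at $\delta=n^{-2/3}$, $k\ge n^{2/3}$.*

#### 2.2.1 Heuristic understanding of the two thresholds.

This subsection is not used in the proofs. Regard $F_i(t)$ as a surface over time $t$ and level $z=i/k$, and perturb it by $H(t,z)$. A reading of $N(C)$ measures the slope of this surface in $z$. A jump in the window measures its slope in $t$, and is seen with probability of order $\kappa$. The information per subject is therefore roughly
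$$\iint\{(\partial_zH)^2+\kappa(\partial_tH)^2\}\,dz\,dt .$$

For a smooth functional, the least favorable $H$ varies on the unit time scale. The second term then matters once $\kappa\asymp1$. For a pointwise value, $H$ varies on the scale $n^{-1/3}$, and the second term matters once $\kappa\asymp n^{-2/3}$. Beyond that point, rescaling time gives $\sqrt\kappa$ times a planar Dirichlet integral, which explains the square root and the logarithm in (12).

### 2.3 Proof of theorem 2.1.

**The least favorable direction.** We begin in a generality that also covers section 3. Let
$$\psi_i(t)=\psi_0(t)+\gamma(t)I(i\ge j).$$
Assume that $\psi_0$ and $\gamma$ are bounded and Lipschitz on $[0,2]$, with Lipschitz derivatives on a fixed interval $[0,t_1]\subset[0,1]$, all uniformly in $n$. Define
$$H_i=-\sum_{l<i}p_l\psi_l,\qquad u_i=H_i'/f_i-\psi_{i-1},\qquad e_l=p_l\psi_l'+I(l=j)\gamma f_j .$$
Since $p_l'=f_l-f_{l+1}$, with $f_0=0$, summation by parts gives
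$$f_iu_i=-\sum_{l<i}e_l.\tag{14}$$
Hence $H_i'$ and $u_i$ are uniformly bounded, and the $u_i$ are uniformly Lipschitz on $[0,t_1]$. Put
$$Q=k^{-1}\sum_i\int_0^{t_1}gf_iu_i^2\,dt .$$

For the present theorem, extend $\gamma$ smoothly to $[0,2]$ and take $t_1=1$ and $\psi_0=-\gamma F_j$. Then $\sum_{l=0}^kp_l\psi_l=0$ and $\sum_{l=0}^ke_l=0$. By (14),
$$f_iu_i=S_i(\gamma F_j)'\quad(i\le j),\qquad f_iu_i=F_i(\gamma S_j)'\quad(i>j).$$
Thus $\Gamma_n=k\delta Q\lesssim k\delta$. By (8), $\sigma_n^2\asymp1$. The identity $S_j(\gamma F_j)'-F_j(\gamma S_j)'=\gamma f_j$ shows that $Q\ge c$ when $j/k$ stays away from 0 and 1.

**The lower bound.** Since $V_n\ge0$, the lower bound in (10) needs proof only for $k\delta\le1$. Consider the birth chain of $F_i+\epsilon H_i$, with $|\epsilon|\le c\eta_n$. Its level probabilities are $p_i(1+\epsilon\psi_i)$. By (8), it belongs to $\mathcal U_n$ for large $n$.

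We have $\dot\mu=\int rH_j=\sigma_n^2$. Integrated against $g$, the first term of (6) is $\sigma_n^2+o(1)$. The second is
$$\int_0^1g(t)\int_t^{t+\delta}\sum_if_iu_i^2\,ds\,dt+o(1)=\Gamma_n+o(1).\tag{15}$$
Therefore (7) gives
$$V_n\ge\frac{\sigma_n^4}{\sigma_n^2+\Gamma_n+o(1)}\ge\sigma_n^2-\Gamma_n-o(1).$$

**The control variate.** Return to a general $\psi$. Fix $0<\lambda\le t_1/5$. Let $\chi$ equal 1 on $[2\lambda,t_1-2\lambda]$, vanish outside $[\lambda,t_1-\lambda]$, and be linear in between. For $0\le\beta\le1$, define $D$ by (4) with
$$b_i=\beta\chi gu_i/k,\qquad\theta(t,i)=-\sum_{l>i}b_l(t).\tag{16}$$
Let $Q_\lambda=k^{-1}\sum_i\int\chi gf_iu_i^2\,dt$, so that $Q-K\lambda\le Q_\lambda\le Q$.

**Lemma 2.4** *Suppose that $\delta\to0$ and $\liminf k\delta>0$. Uniformly over $\mathcal U_n$ and $\beta$, with $K$ independent of $\lambda$,*
$$\int_0^1E|D|\,dt\le K\beta,\qquad\int_0^1E\{\psi_{N(t)}(t)D(t)\}\,dt=-\beta Q_\lambda+o(1),$$
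$$\int_0^1\frac{ED^2}{\tilde g}\,dt\le\beta^2\Big(\frac{Q_\lambda}{k\delta}+\frac K\lambda\Big)+o(1).$$

**Proof of lemma 2.4.** Two replacements are available, each with error $O(\eta_n)$. By integration by parts, $d\tilde F_i$ may be replaced by $f_i\,dt$ against a bounded Lipschitz function. By summation by parts, $\tilde p_i$ may be replaced by $p_i$ against a sequence of bounded total variation in $i$.

We have $|\partial_t\theta|\lesssim\beta(1+|\chi'|)$ and $E|J|\lesssim\beta$, which gives the first claim.

For the last claim, expand the square of (4). The square of the integral term contributes $O(\beta^2/\lambda)$, and the cross term contributes $O(\beta^2)$. In (5), the terms containing $\zeta=Lk\delta$ contribute $O(\beta^2)$, because $|b_i|\lesssim\beta/k$. Since $\chi^2\le\chi$, the terms $b_i^2$ contribute at most $\beta^2Q_\lambda/(k\delta)+o(1)$.

For the middle claim, a shift of the integration variable turns its left side into
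$$-\frac1\delta\int E\big[\theta(t,N(t))\{\psi_{N(t)}(t)-\psi_{N(t-\delta)}(t-\delta)\}\big]dt .$$
The difference in braces equals
$$\delta\psi'_{N(t)}(t)+O(\delta^2)+\gamma(t-\delta)I(t-\delta<T_j\le t).$$
On the event in the last term, $|\theta(t,N(t))-\theta(t,j)|\lesssim\{N(t)-j\}/k$. By (3), replacing $\theta(t,N(t))$ by $\theta(t,j)$ there changes the result by $O(\delta)$. The two replacements above now give
$$-\int\sum_l\theta(t,l)e_l(t)\,dt+o(1).$$
By (14) and (16), this equals $-\sum_i\int b_if_iu_i\,dt+o(1)=-\beta Q_\lambda+o(1)$. $\square$

**The upper bound.** Use the estimator
$$\hat\mu=\int_0^1rF_j\,dt+\mathbb I_n\big[r(C)\{I(T_j\le C)-F_j(C)\}+D\big].$$
With $D=0$, lemma 2.1 gives $V_n\le\sigma_n^2+o(1)$. This settles (10) for $k\delta>1$.

Passing to subsequences, assume that $\kappa\to\kappa_\infty$. If $\kappa_\infty=0$, both upper bounds follow. Otherwise, lemmas 2.1, 2.2 and 2.4 give
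$$V_n\le\sigma_n^2-2\beta Q_\lambda+\beta^2\Big(\frac{Q_\lambda}{k\delta}+\frac K\lambda\Big)+o(1).\tag{17}$$
For $k\delta\le1$, the choices $\beta=k\delta$ and $\lambda=t_1\sqrt{\kappa_\infty}/5$ give the upper bound in (10).

If $Q\ge c$, fix $\lambda$ so small that $Q_\lambda\ge c/2$. The coefficient of $\beta^2$ is then $O(1/\kappa)$. Taking $\beta$ to be a small multiple of $\kappa$ gives (11). $\square$

### 2.4 Proof of theorem 2.2 and corollary 2.1.

**Reduction of the upper bound to $k\delta\le2$.** If $k\delta>1$, let $d=\lceil k\delta\rceil$ and retain only the levels $i\equiv j\pmod d$. Their number $k'$ satisfies $1/4\le k'\delta\le2$. The resulting process satisfies the first two lines of (3), with $2B$ in place of $B$. Lemma 2.2 applies to it with $\zeta=Lk\delta/d\le L$. The order of (12) is unchanged, so it suffices to treat $k\delta\le2$ with $\zeta$ bounded.

**Construction of the estimator.** Put
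$$a=\Big(\frac{B\delta}{Ak}\Big)^{1/2},\qquad Z=\frac B{ka}=\frac{Aa}\delta=\Big(\frac{AB}{k\delta}\Big)^{1/2},$$
$$h=(n\sqrt{k\delta})^{-1/2},\qquad\ell=c_1ka,$$
where $c_1$ is so small that $2\ell\le\min(t_0/2,1-t_0)$.

If $\delta=0$ or $h>\ell$, the right side of (12) has order $n^{-2/3}$. This order is attained by applying lemma 2.1 to $(2h')^{-1}I(|C-t_0|\le h',\,T_j\le C)$, with $h'=cn^{-1/3}$. Assume from now on that $h\le\ell$.

Let $\Phi$ be a distribution function with a continuously differentiable density $\phi$ supported in $[-M,M]$. Put $\xi_i=i-j+1/2$. We require
$$\Phi(\xi_0/w)=0,\qquad\Phi(\xi_k/w)=1\qquad(0<w\le c_1k).\tag{18}$$
For small $c_1$, this holds in each of the following cases:

- $j\le(k+1)/2$ and $\phi$ is supported in $[0,M]$;
- $j\ge(k+1)/2$ and $\phi$ is supported in $[-M,0]$;
- $j/k$ stays away from 0 and 1, and $\phi$ is arbitrary.

Write $\tau=t-t_0$ and define
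$$h_*=\max\{h,\ a/(2M)\},\qquad w(\tau)=a^{-1}\max\{h_*,\ \min(|\tau|,\ell)\},\qquad\Lambda=\log_+(\ell/h_*).$$
Let $\chi$ now be the odd, piecewise linear function which rises from 0 to 1 on $[0,h]$, equals 1 on $[h,\ell]$, falls to 0 on $[\ell,2\ell]$, and vanishes beyond. Set
$$\theta(t,i)=-\tfrac12\chi(\tau)\,\Phi\{\xi_i/w(\tau)\},$$
$$\Psi(t)=D(t)+\frac1{2h\delta}\int_t^{t+\delta}I(|s-t_0|\le h,\ T_j\le s)\,ds .\tag{19}$$

The estimator is $\mathbb I_n\Psi$. By lemma 2.2, $\int E\Psi$ is the average of $F_j$ over $[t_0-h,t_0+h]$. It differs from $F_j(t_0)$ by at most $Ah$, and $h^2\lesssim Z/n$.

**Calculation of the second moment.** By (4), $\Psi(t)=\delta^{-1}\int_t^{t+\delta}U(s,N(s))\,ds+J(t)$, where
$$U(t,i)=\partial_t\theta(t,i)+(2h)^{-1}I(|\tau|\le h,\ i\ge j).$$
The function $U$ vanishes outside the following three ranges.

On $|\tau|<h$, we have $U=(2h)^{-1}\{I(i\ge j)-\Phi(a\xi_i/h_*)\}$. This is zero if $h_*=a/(2M)$. Otherwise it is nonzero for at most $4Mh/a$ levels, all intermediate by (18). This range contributes $O(Z)$ to $\int EU^2$.

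On $h_*<|\tau|<\ell$, we have $U=(\xi_i/w)\phi(\xi_i/w)/(2|\tau|)$, which is zero for $i=0$ and $i=k$. Comparing a sum with an integral gives
$$EU^2\le\frac B{4k\tau^2}\Big\{\frac{|\tau|}a\int x^2\phi(x)^2dx+K\Big\}.$$
This range contributes at most $Z\{\frac12\Lambda\int x^2\phi^2+K\}$.

On $\ell<|\tau|<2\ell$, we have $|U|\le1/(2\ell)$, and the contribution is $O(Z)$.

By Jensen's inequality, averaging $U$ over the window does not increase its integrated square. The same formulas give $\int\max_i|U(t,i)|\,dt\lesssim1+\Lambda$.

For the jumps, $\sum_i|b_i|\le1/2$, so $E|J|\le A/2$. The cross term in $\int E\Psi^2$ is therefore $O(1+\Lambda)$. The Cauchy-Schwarz inequality gives $\sum_ib_i^2\le(4w)^{-1}\int\phi^2$. Since $aw$ is 1-Lipschitz and $aw\gtrsim a\gtrsim\delta$, we have $b^*\lesssim1/w$. Finally,
$$\int_{|\tau|\le2\ell}w^{-1}d\tau\le2a(\Lambda+2).$$

We insert these bounds in (5), and note that $\Psi(t)=0$ unless $|\tau|\lesssim\sqrt{k\delta}$. The result is
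$$\int_0^1\frac{E\Psi^2}g\,dt\le\frac Z{g(t_0)}\Big\{\frac\Lambda2\int(1+x^2)\phi(x)^2dx+K+K(\zeta+\sqrt{k\delta})\Lambda\Big\}.\tag{20}$$
Since $\Lambda=\log\min\{k,n^{1/2}(k\delta)^{3/4}\}+O(1)$, lemma 2.1 proves the upper bound in (i).

In (ii), $\Lambda\to\infty$ and $\zeta=Lk\delta\to0$. The first term of (20) dominates both the other terms and the bias. Smooth truncations of the Cauchy density bring $\int(1+x^2)\phi^2$ arbitrarily close to $1/\pi$. Smooth truncations of the half-Cauchy density bring it arbitrarily close to $2/\pi$. These choices give the two upper bounds in (ii).

If $\delta\le n^{-1/2}$, then $\delta\le2h$. Replace $I(T_j\le s)$ by $I(T_j\le t)$ in (19). The change in $\Psi(t)$ is at most $(2h)^{-1}I(t<T_j\le t+\delta,\ |\tau|\le3h)$. Its integrated mean is $O(h)$ and its integrated second moment is $O(1)$. Thus two readings give the same upper bounds.

**The perturbation for the lower bound.** The risk is nonincreasing in $\delta$, and the argument below holds for all $\delta\le1$. If $n^{2/3}\kappa<1$, we may therefore increase $\delta$ to $n^{-2/3}/k$. So assume that $n^{2/3}\kappa\ge1$.

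Let $\Xi$ be a smooth distribution function with $\Xi(0)=1/2$, $0<\Xi'\le1$, and $\Xi'=1$ on $[-1/4,1/4]$. Start from the marginals
$$F_i^0(t)=\Xi\{A_0\tau-B_0(i-j)/k\}.$$
For (i), take $\eta=1/2$, $B_0=\min(B/2,1/8)$ and $A_0=\min(A/2,1/16,LB_0/16)$. Then $f_i^0=A_0$, the intermediate levels have probability $B_0/k$, and $p_0^0,p_k^0\ge1/4$. For (ii), take a small $\eta>0$ and $(A_0,B_0)=(1-\eta)(A,B)$. Constants may depend on $\eta$.

With $m=\min(k,1/\delta)$, redefine
$$a=\frac1k\Big(\frac{B_0\kappa}{A_0}\Big)^{1/2},\qquad\ell=e^2\sqrt\kappa,\qquad h_*=\max\{(n\sqrt\kappa)^{-1/2},\ \sqrt\kappa/m\},$$
$$\Lambda=\log(\ell/h_*)=2+\log\min\{m,\ n^{1/2}\kappa^{3/4}\}\ge2 .$$
Let $\Theta$ be smooth and zero on $(-\infty,0]$, with $0\le\Theta'\le1$ and $\Theta'=1$ on $[1,\infty)$. Put
$$\rho=(h_*^2+\tau^2+x^2)^{1/2},\qquad H(\tau,x)=\Theta\{\log(\ell/\rho)\}.$$
Then $H(0,0)\ge\Lambda-1$ and
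$$|\nabla H|\le\rho^{-1}I(\rho<\ell),\qquad|\nabla^2H|\lesssim\rho^{-2},\qquad\iint_{\mathbb R^2}|\nabla H|^2\le2\pi\Lambda.\tag{21}$$

Let $H_i(t)=H(\tau,(i-j)a)$ and $F_i=F_i^0+\epsilon H_i$, where $|\epsilon|\le\epsilon_0=c_2h_*$. We have
$$|\epsilon H_i'|\le c_2,\qquad|\epsilon(H_i-H_{i+1})|\le c_2a\lesssim c_2/k,\qquad|\epsilon H_i|\le c_2\ell\le8c_2 .$$
For small $c_2$, every $f_i$ and $p_i$ thus changes by a factor in $[1-\eta,1+\eta]$. The first two lines of (3) follow.

In case (i), we have $f_i/p_{i-1}\le3Lk/16$. In case (ii), we have
$$\frac{f_i}{p_{i-1}}\le k\,\frac{1+\eta}{1-\eta}\Big\{\frac AB+o(1)\Big\}\le Lk$$
for small $\eta$ and large $n$. Since $\epsilon_0^{-2}\lesssim n\sqrt\kappa$, any family in $\mathcal P_k$ from lemma 2.3 with these marginals and information at most $\mathcal I$ gives
$$\mathcal R_n\ge\frac{(\Lambda-1)^2}{n(\mathcal I+K\sqrt\kappa)}.\tag{22}$$

**Calculation of the information when $k\delta\le1$.** Use the birth chain, and put
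$$X_1=\int_0^2\sum_{i=0}^k\frac{\dot p_i^2}{p_i}\,dt,\qquad X_2=\delta\int_0^2\sum_{i=1}^k\frac{(H_i')^2}{f_i}\,dt.$$
Let $g^*$ be the supremum of $g$ over $|\tau|\le\ell+\delta$. By (6) and $f_i\le Lkp_{i-1}$, the information is at most
$$g^*\big\{X_1+(\sqrt{X_2}+\sqrt{L\kappa X_1})^2\big\}.\tag{23}$$

Let $\Omega=[(1-j)a,(k-j)a]$. Then
$$\sum_{i=1}^{k-1}(H_i-H_{i+1})^2\le a\int_\Omega(\partial_xH)^2dx,$$
$$\sum_{i=1}^k(H_i')^2\le\frac1a\int_\Omega(\partial_\tau H)^2dx+\frac K{h_*^2+\tau^2}.$$
The first inequality is Cauchy-Schwarz. In the second, the last term bounds the supremum plus the total variation in $x$ of $(\partial_\tau H)^2$, by (21). That term contributes $O(\delta/h_*)=O(\sqrt\kappa)$ to $X_2$. The levels 0 and $k$ contribute at most $K\int_{-\ell}^\ell\log^2(\ell/|\tau|)\,d\tau=O(\sqrt\kappa)$ to $X_1$.

In case (ii), the equalities $f_i^0=A_0$ and $p_i^0=B_0/k$ hold for $|\tau|\le\ell$ and $|i-j|\le ck$, the latter for intermediate levels. At the remaining levels, $f_i\gtrsim1$, $p_i\gtrsim1/k$ and $\rho\gtrsim\ell$. These levels therefore also contribute $O(\sqrt\kappa)$.

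Since $ka/B_0=\delta/(aA_0)=\{\kappa/(A_0B_0)\}^{1/2}$, we obtain in both cases
$$X_1+X_2\le\frac1{1-\eta}\Big(\frac\kappa{A_0B_0}\Big)^{1/2}\iint_{\mathbb R\times\Omega}|\nabla H|^2+K\sqrt\kappa .$$
The double integral is at most $2\pi\Lambda$. If $j=1$ or $j=k$, it is at most $\pi\Lambda$, because $\Omega$ lies in a half-line.

Now (22) and (23) prove (i) for $k\delta\le1$. In (ii), $\kappa\to0$, $g^*\to g(t_0)$ and $\Lambda\to\infty$. Letting $\eta\downarrow0$ after $n\to\infty$ gives the stated constants.

**Calculation of the information when $k\delta>1$.** In this range the birth chain reveals its jump rates too precisely. We use instead a chain whose speed does not depend on $\epsilon$.

Split each level $i<k$ into an active state with probability $y_i=f_{i+1}/(Lk)$ and a resting state with probability $z_i=p_i-y_i\ge p_i/2$. Use the following flows:

- $f_{i+1}$ from active $i$ to active $i+1$, or to level $k$ if $i=k-1$;
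- $1/(k\delta)$ from active $i$ to resting $i$;
- $x_i=1/(k\delta)-z_i'$ from resting $i$ to active $i$.

The balance condition follows from $p_i'=f_i-f_{i+1}$. Level jumps have rate exactly $Lk$ in active states. Hence (3) holds, and these transitions contribute nothing to (6). At $\epsilon=0$, we have $x_i=1/(k\delta)$ for $i\ge1$ and $x_0=1/(k\delta)+A_0\asymp1$.

Let $\rho_i=\rho(\tau,(i-j)a)$. Here $h_*\ge\delta>1/k\asymp a$, so neighboring $\rho_i$ are comparable. For $0<i<k$, (21) gives
$$|\dot y_i|+|\dot z_i|\lesssim\frac1{k\rho_i},\qquad|\dot x_i|\lesssim\frac1{k\rho_i^2}\le\frac1{k\delta\rho_i}.$$
At level 0 it gives
$$|\dot y_0|\lesssim\frac1{k\rho_1},\qquad|\dot z_0|\lesssim H_1+\frac1{k\rho_1}\lesssim\frac1{\rho_1},\qquad|\dot x_0|\lesssim\frac1{\rho_1}.$$
For small $c_2$, all probabilities and flows therefore stay within constant factors of their values at $\epsilon=0$.

Revealing whether the chain is active can only increase the information. By (6),
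$$\mathcal I\lesssim\int_0^2\Big\{\frac1k\sum_i\rho_i^{-2}+\delta\rho_1^{-2}+H_1^2+H_k^2\Big\}dt\lesssim\Lambda+\frac\delta{h_*}+1\lesssim\Lambda .$$
Together with (22), this completes the proof of the theorem. $\square$

**Proof of corollary 2.1.** The law of $T_j$ belongs to $\mathcal P_1$, so (12) with $k=1$ gives the upper bound for $\mathcal R_n^{\rm red}$. For the lower bound, let $F^\epsilon$ be the family constructed above for $k=1$, with $c_2\le1/64$. The marginals $F_i=F^\epsilon-B_0(i-j)/k$ take values in $[1/8,7/8]$. Their birth chain belongs to $\mathcal P_k$, and its reduced data have the same law as in the case $k=1$. This proves the first claim.

Put $z=\min(n^{1/3},\delta^{-1/2})$, so that $\mathcal R_n^{\rm red}\asymp z/n$. The minimum in (12) is at least $z\sqrt\kappa$. Concavity of the logarithm gives $\mathcal R_n\gtrsim\log(1+z)/n$. The ratio is therefore $O(n^{1/3}/\log n)$, and substitution in (12) shows that the stated choice attains this order. $\square$

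## 3 A short follow-up when the final event is right censored.

Fix $t_0\in(0,1)$. Write $\bar G(t)=P(C>t)$ and
$$W(t)=\int_{-\infty}^t\frac{dF_k}{S_k^2\bar G}.$$

**Theorem 3.1** *Consider (2), with regular reference marginals, $g\in\mathcal G$ and $\delta=\delta_n\to0$. Let $V_n$ be the local minimax variance (9) for the survival probability $P(T_k>t_0)$. Define*
$$\sigma_n^2=S_k(t_0)^2W(t_0),\qquad\Gamma_n=\delta\,S_k(t_0)^2\int_0^{t_0}g\,(W')^2\sum_{i=1}^k\frac{S_i^2}{f_i}\,dt .$$
*The Kaplan-Meier estimator has mean squared error $\{\sigma_n^2+o(1)\}/n$, uniformly over $\mathcal U_n$. Moreover, $\Gamma_n\asymp k\delta$ and*
$$|V_n-(\sigma_n^2-\Gamma_n)|\le K(k\delta)^{3/2}+o(1),\qquad V_n\le\sigma_n^2-c\kappa+o(1).$$
*Thus the Kaplan-Meier estimator is locally asymptotically minimax if and only if $k\delta\to0$. The upper bounds use only the readings $N(C)$ and $N(C+\delta)$ from each window.*

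### 3.1 An estimator that improves on Kaplan-Meier.

In the construction of section 2.3, take $t_1=t_0$, $\gamma=0$ and
$$\psi_i(t)=\psi(t)=S_k(t_0)W(t\wedge t_0).$$
Then $H_i=-S_i\psi$ and $f_iu_i=-S_i\psi'$. It follows that $\Gamma_n=k\delta Q$, and (8) gives $Q\asymp1$ and $\sigma_n^2\asymp1$. Define $D$ by (16). Since $\theta(t,k)=0$, we have $D(t)=0$ whenever $T_k\le t$.

Use the cells of lemma 2.1, with left endpoints $s_l$. Let $\bar D_l$ be the average of $D$ over the subjects censored in cell $l$, or zero if there are none. Let $S_n^*$ be the Kaplan-Meier estimator computed after moving each censoring time to the left endpoint of its cell. Our estimator is
$$\hat S=S_n^*(t_0)+\frac1q\sum_{l:\,s_l\le t_0}S_n^*(s_l)\,\bar D_l .\tag{24}$$
By lemma 2.2, the added term estimates zero. It is negatively correlated with the first term because both involve the estimated survival curve.

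### 3.2 Proof of theorem 3.1.

**Expansion of the Kaplan-Meier estimator.** In this paragraph, $S$, $\bar G$ and $W$ refer to an arbitrary element of $\mathcal U_n$, with $S$ the survival function of $T_k$. Put $y=S\bar G$, which is bounded below on $(-\infty,t_0]$. Write $S_n$ for the Kaplan-Meier estimator. Its influence curve is
$$IC_t=S(t)\Big\{W(T_k\wedge C\wedge t)-\frac{I(T_k\le C\wedge t)}{y(T_k)}\Big\},$$
with $E(IC_s\,IC_t)=S(s)S(t)W(s\wedge t)$.

Let $R$ be the proportion at risk, and let $\mathbb M$ be the average of the subjects' death martingales. On the event $R(t_0)>0$, the standard identity (Gill, 1980) reads
$$S_n(t)-S(t)=-S(t)\int_{-\infty}^t\frac{S_n(s-)}{S(s)R(s)}\,d\mathbb M(s),\qquad t\le t_0.$$
The sample mean $\overline{IC}_t$ is the same expression with integrand $1/y$.

The event $R(s)<y(s)/2$ has exponentially small probability, and $R\ge1/n$ whenever $R>0$. The martingale isometry therefore first gives $E\{S_n(t)-S(t)\}^2\lesssim1/n$. Applying it to the difference of the two integrands, and using $E(R-y)^2\le1/n$, gives
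$$nE\{S_n(t)-S(t)-\overline{IC}_t\}^2\to0,\tag{25}$$
uniformly over $t\le t_0$ and $\mathcal U_n$. We have $W(0)=1/S(0)-1$, so integration by parts shows that $W$ is within $O(\eta_n)$ of its reference value on $[0,t_0]$. This proves the first assertion.

**The lower bound.** As before, assume that $k\delta\le1$ and use the birth chain of $F_i+\epsilon H_i$, with $|\epsilon|\le c\eta_n$. Its survival functions are $S_i(1+\epsilon\psi)$, so the target has slope $\sigma_n^2$.

Direct differentiation shows that the score of $(T_k\wedge C,I(T_k\le C))$ at $\epsilon=0$ is $IC_{t_0}$. This includes deaths before time zero, for which both equal $-S_k(t_0)$. This part of the data therefore has information $\sigma_n^2+o(1)$.

Given $C$ and $T_k>C$, the law of $N(C)$ does not depend on $\epsilon$. The rest of the window contributes (15), since a chain already at level $k$ makes no further transitions. Inequality (7) now gives $V_n\ge\sigma_n^2-\Gamma_n-o(1)$.

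**The upper bound.** The Kaplan-Meier estimator gives $V_n\le\sigma_n^2+o(1)$. By the last part of section 2.3, it remains to prove (17) when $\liminf k\delta>0$.

Let $S$ again be the survival function under an element of $\mathcal U_n$. Let $n_l$ be the number of subjects censored in cell $l$, and let $P_l$ be the probability of that event. Let $\nu_l$ and $v_l$ be the first two moments of $D$ given that event. On the cell, $qP_l=\tilde g(t)S(s_l)\{1+O(1/q)\}$. Consequently,
$$\begin{aligned}
\frac{S(s_l)\nu_l}q&=\int_{\text{cell }l}\{1+O(1/q)\}\,ED\,dt,\\
\frac{S(s_l)^2v_l}{q^2P_l}&=\{1+O(1/q)\}\int_{\text{cell }l}\frac{ED^2}{\tilde g}\,dt.
\end{aligned}\tag{26}$$
By lemma 2.4, $q^{-1}\sum|\nu_l|\lesssim\beta$ and $q^{-1}\sum v_l=O(1)$.

Outside an event whose probability is smaller than any power of $1/n$, we have $R(t_0)\ge c$ and $|n_l/(nP_l)-1|\le n^{-1/12}$ for all $l$. Moving the censoring times then changes each risk set by $O(n^{1/3})$ subjects. Each product-limit factor changes by $O(n^{-5/3})$, and so $\sup_{t\le t_0}|S_n^*-S_n|=O(n^{-2/3})$. Hence (25) also holds for $S_n^*$.

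Condition on each subject's observed death time or censoring cell. This fixes $S_n^*$ and the $n_l$, and the values of $D$ remain independent. The conditional mean and variance of $\hat S$ are bounded, so the exceptional event is negligible. By (26), the expected conditional variance is at most
$$\frac{1+o(1)}n\int_0^1\frac{ED^2}{\tilde g}\,dt.\tag{27}$$

By (26) and lemma 2.2, $q^{-1}\sum S(s_l)\nu_l=O(1/q)$. When no cell is empty, the conditional mean of $\hat S-S(t_0)$ is therefore
$$(S_n^*-S)(t_0)+\frac1q\sum_l\nu_l\,(S_n^*-S)(s_l)+O(1/q).$$
By (25), (26) and the covariance formula for $IC$, $n$ times its second moment equals
$$\sigma_n^2+2\int_0^1\psi\,ED\,dt+O(\beta^2)+o(1).$$
Adding $n$ times (27) and applying lemma 2.4 gives (17). This completes the proof. $\square$
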